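# Pareto Successive Rejects: A Short Proof of a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pareto successive rejects (PSR) identifies a Pareto front of known size in a multi-objective multi-armed bandit with a fixed budget. The main theorem of Drugan's *Approximative Pareto Front Identification* bounds the probability that PSR deletes a Pareto optimal arm. We do not prove that theorem as printed, because it is false: with two or more objectives, no algorithm satisfies the bound. We give three results instead. 1) When PSR deletes the most dominated arm, a corrected bound follows from one comparison between two pairs of arms. 2) The corrected bound holds with the printed prefactor when there are at least five suboptimal arms. 3) Its constant $1/3$ in the exponent cannot be improved by any deletion rule.**

## I. Introduction

In a multi-objective multi-armed bandit [2], each pull of an arm returns a random vector. The arms whose mean vectors are not dominated form the Pareto front. Drugan [1] identifies this front with *Pareto successive rejects* (PSR), a vector version of the algorithm of Audibert et al. [3].

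Suppose there are $D$ objectives, $m$ optimal arms and $q$ suboptimal arms. The main result of [1], its Theorem 2, states that the probability of deleting an optimal arm within $N$ pulls satisfies

$$e_N\le Dm\binom q2\,e^{-DT}. \tag{1}$$

Here $T$ is the budget normalized by the hardness of the problem, cf. Equation 4. The justification in [1] is a brief appeal to [3], a union bound and Hoeffding's inequality.

Statement (1) cannot be proved at full strength. The factor $D$ in the exponent is too large, the prefactor vanishes for $q=1$, and the random choice among dominated arms prescribed in [1] defeats every bound of this type. We keep the model, the sampling schedule and, up to its normalization, the hardness measure. We repair these three points and prove that each repair is needed.

The closest complete analysis we know is by Kone, Kaufmann and Richert [5]. Their Empirical Gap Elimination does not need to know $m$, so it solves a harder problem, and our result does not replace theirs. It accepts arms as well as rejecting them, estimates gaps for the optimal arms, and relies on a particular tie-breaking rule. For rewards in $[0,1]^D$, its exponent has the constant $1/36$, with a hardness measure that also involves the gaps of optimal arms. Our proof needs no acceptance step, no gaps for optimal arms and no tie-breaking rule.

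Several ingredients are borrowed. The margins between arms come from Auer et al. [4], and our deletion score is the empirical gap that [5] gives to dominated arms. Comparing against the worst surviving arm is the idea of [3]. For recent refinements in the single-objective case, see [6].

Section II gives the setting and also proves the guarantee for uniform sampling, Theorem 1 of [1]. Section III contains the corrected theorem and its whole proof. Section IV refines the prefactor, Section V gives the counterexamples, and Section VI concludes. We do not treat the hypergrid algorithms of [1].

## II. The Pareto Exploration Problem

There are $K\ge2$ arms. Arm $i$ yields i.i.d. vectors $\mathbf X_i(1),\mathbf X_i(2),\ldots$ in $[0,1]^D$ with mean $\boldsymbol\mu_i=(\mu_i^1,\ldots,\mu_i^D)$. Different arms are independent, but the objectives of one arm may be dependent. We regard all rewards as drawn in advance, so the first $s$ samples of an arm are defined even if the algorithm does not observe them.

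**Pareto dominance and margins.** Arm $j$ *dominates* arm $i$ if $\mu_j^d\ge\mu_i^d$ for all $d$, with at least one strict inequality. The Pareto front $\mathcal I^*$ consists of the arms that no arm dominates. Define

$$g(i,j)=\min_d\,(\mu_j^d-\mu_i^d),\qquad \epsilon_i=\max_j g(i,j)\ge 0 .$$

The gap $\epsilon_i$ is the infimum of the amounts which, added to every objective, make arm $i$ optimal. The distance to the front used in [1] is $\Delta_i=\sqrt D\,\epsilon_i$. We write $\tilde g$ for the margin computed from the empirical means $\tilde{\boldsymbol\mu}_i$.

We fix two choices, which depend only on the true means.

- For each suboptimal $k$, let $k^*$ be an optimal arm with $g(k,k^*)=\epsilon_k$. It exists because every mean vector is coordinatewise at most an optimal one.
- For each optimal $i$ and each $j\ne i$, let $d(i,j)$ be an objective $d$ with $\mu_j^d\le\mu_i^d$. It exists because $j$ does not dominate $i$.

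**Concentration.** We use two classical facts.

*Hoeffding's lemma* [7]: if $Z$ is a sum of independent terms, lying in intervals whose squared lengths sum to at most $v$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2v/8}$ for all real $\lambda$.

*Ville's inequality* [8]: a nonnegative supermartingale $(W_s)$ satisfies $\mathbb P(\exists s\ge n: W_s\ge1)\le\mathbb EW_n$.

Let $Z$ be as above with $\mathbb EZ\le-\gamma\le0$, and let $S_s$ be the sum of the first $s$ of a sequence of independent copies of $Z$. Taking $\lambda=4\gamma/v$ and $W_s=e^{\lambda S_s}$ gives the maximal form of Hoeffding's inequality,

$$\mathbb P(\exists s\ge n: S_s\ge0)\le e^{-2n\gamma^2/v}. \tag{2}$$

**Uniform sampling.** Given $\epsilon,\delta\in(0,1)$, the naive algorithm of [1] pulls every arm $\ell=\lceil 4\epsilon^{-2}\ln(2KD/\delta)\rceil$ times and returns the empirical front. The standard argument of [9] applies.

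*Theorem 1:* The naive algorithm uses $O(K\epsilon^{-2}\ln(2KD/\delta))$ pulls. With probability at least $1-\delta$, every returned arm $k$ has $\epsilon_k<\epsilon$, and for every optimal arm $i$ some returned arm $j$ has $g(i,j)>-\epsilon$.

*Proof:* Except with probability at most $2KDe^{-\ell\epsilon^2/2}\le\delta$, all $KD$ estimates have error below $\epsilon/2$. Then $|\tilde g-g|<\epsilon$ for every pair. An arm with $\epsilon_k\ge\epsilon$ has $\tilde g(k,k^*)>0$ and is not returned. For any arm $i$, some returned arm $j$ has $\tilde g(i,j)\ge0$, and hence $g(i,j)>-\epsilon$. ∎

## III. Pareto Front Identification

Let $m=|\mathcal I^*|$ be known, let $q=K-m\ge1$, and let the budget be $N>K$.

**The algorithm.** We index the phases of [1] by the number $r$ of active arms. Set

$$L=1+\sum_{r=m+1}^K\frac1r,\qquad n_r=\left\lceil\frac{N-K}{Lr}\right\rceil . \tag{3}$$

```
Require: budget N, size m of the Pareto front
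  Activate all K arms
  for r = K, K-1, ..., m+1 do
    (1) Pull each active arm until it has n_r samples
    (2) Find distinct active arms (i, j) with the largest
        empirical margin, breaking ties arbitrarily
    (3) Delete arm i
  end for
  return the m active arms
```

Algorithm 1: PSR with deletion of the most dominated arm

The pseudo-code in [1] deletes an "argmin" of the empirical mean vectors, and the accompanying text resolves this by a random choice among dominated arms. Step 2 replaces that choice and is our only change to the algorithm. The budget is respected, since the number of pulls is

$$\sum_{r=m+1}^K n_r+m\,n_{m+1}\le K+\frac{N-K}{L}\Big(L-1+\frac m{m+1}\Big)\le N.$$

**Theoretical analysis.** Label the optimal arms $1,\ldots,m$, and label the others so that $\epsilon_{m+1}\le\cdots\le\epsilon_K$. Put

$$H=\max_{k>m}\,k\,\epsilon_k^{-2},\qquad T=\frac{N-K}{LH}, \tag{4}$$

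with $T=0$ if $\epsilon_{m+1}=0$. By Equation 3, $n_k\epsilon_k^2\ge T$ for all $k>m$.

The hardness $H_2=\max_k k\Delta_k^{-2}$ of [1] equals $H/D$, so the printed exponent $(N-K)/(LH_2)$ equals $DT$. Here we take the maximum over the ranked suboptimal arms, in agreement with [3]. Including the zero gaps of optimal arms would give $H_2=\infty$, which makes the printed bound vacuous for $q\ge2$.

*Theorem 2:* The probability that Algorithm 1 deletes a Pareto optimal arm satisfies

$$e_N\le Dm\left[\binom K2-\binom m2\right]e^{-T/3}. \tag{5}$$

*Proof:* Consider the first phase $r$ that deletes an optimal arm $i$, and let $(i,j)$ be the selected pair. Let $k$ be the largest active label. Then $j\le k$ and $k\ge r>m$, so $k$ is suboptimal and $n_r\ge n_k$. No optimal arm has been deleted earlier, so $k^*$ is active. Step 2 therefore gives

$$\tilde g(i,j)\ge\tilde g(k,k^*).$$

Let $c$ be an objective attaining the minimum on the right, and let $d=d(i,j)$. Then the first $n_r$ samples of

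$$Z=(X_j^d-X_i^d)+(X_k^c-X_{k^*}^c) \tag{6}$$

have a nonnegative sum.

Now fix any tuple $(k,i,j,c)$ with $i\le m<k$, $j\le k$ and $j\neq i$. We bound the probability that the first $s$ samples of $Z$ have a nonnegative sum for some $s\ge n_k$. The first bracket in (6) has mean at most $0$, and the second has mean at most $-\epsilon_k$. Group the terms by arm.

- If the brackets share at most one arm, (2) applies with $\gamma=\epsilon_k$ and $v=2^2+1+1=6$.
- Otherwise $(i,j)=(k^*,k)$. Both brackets then have mean at most $-\epsilon_k$, and (2) applies with $\gamma=2\epsilon_k$ and $v=8$.

In both cases the probability is at most $e^{-n_k\epsilon_k^2/3}\le e^{-T/3}$. A union bound over the $Dm\sum_{k=m+1}^K(k-1)$ tuples gives (5). ∎

The printed form of the bound follows with a smaller constant.

*Corollary 1:* If $D\ge2$ and $q\ge2$, then $e_N\le Dm\binom q2e^{-T/9}$. That is, Algorithm 1 satisfies the inequality of [1] when $\Delta_i$ is defined as $\epsilon_i/3$.

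*Proof:* Let $A=Dm\binom q2\ge2m$. Since $q\le2\binom q2$, the prefactor in (5) is $Dm[\binom q2+mq]\le(1+2m)A\le A^3$. Hence $e_N^3\le e_N\le A^3e^{-T/3}$. ∎

**Remark.** For $D=1$, the deleted arm has the smallest empirical mean, so the proof of Theorem 2 can use $Z=X_k-X_i$ with $\gamma=\epsilon_k$ and $v=2$. This gives $e_N\le mq\,e^{-T}$, which implies (1) unchanged when $q\ge3$.

## IV. Recovering the Printed Prefactor

This section is not needed for Theorem 2. It obtains the printed prefactor and the constant $1/3$ together by counting the same events more carefully.

*Theorem 3:* Algorithm 1 satisfies

$$e_N\le Dq\Big(2m+\frac{q-5}4\Big)e^{-T/3}. \tag{7}$$

In particular, $e_N\le Dm\binom q2e^{-T/3}$ when $q\ge5$. This is the inequality of [1] with $\Delta_i=\epsilon_i/\sqrt3$.

*Proof:* Take $i,j,k,c$ as in the first paragraph of the proof of Theorem 2. For each value of $k$ there are three cases.

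*Case 1: $i=k^*$ or $j=k$.* We claim that $\tilde g(k,k^*)\le0$. Any three arms satisfy $\tilde g(x,z)\ge\tilde g(x,y)+\tilde g(y,z)$. If only $i=k^*$ holds, the pair $(k,j)$ has margin at least $\tilde g(i,j)+\tilde g(k,k^*)$. If only $j=k$ holds, the same is true of $(i,k^*)$. In either situation the maximality of $(i,j)$ proves the claim. If both hold, then $2\tilde g(k,k^*)\le\tilde g(k,k^*)+\tilde g(k^*,k)\le0$.

Applying (2) to $X_k^c-X_{k^*}^c$ for each $c$ bounds the probability of this case by $De^{-T}$.

*Case 2: $j=k^*$.* There are $D(m-1)$ tuples, each contributing at most $e^{-T/3}$ as before.

*Case 3: $i,j,k,k^*$ are distinct.* Let $\mathcal S$ be the set of such pairs $(i,j)$ with $i\le m$ and $j\le k$. Then

$$\sqrt{|\mathcal S|}\le\sqrt{(m-1)(k-2)}\le\frac{m+k-3}2 .$$

Fix $c$, and let $U_{ij}(s)$ and $V(s)$ be the sums of the first $s$ samples of the two brackets in (6). We use the standard device of bounding a maximum by a sum of exponentials. With $\lambda=2\epsilon_k/3$, put

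$$W_s=\Big(\sum_{(i,j)\in\mathcal S}e^{2\lambda U_{ij}(s)}\Big)^{1/2}e^{\lambda V(s)}.$$

An error in this case, with this $c$, forces $W_s\ge1$ for some $s\ge n_k$. The two factors depend on disjoint sets of arms. Condition on the first $s$ samples of all arms. Jensen's inequality for the square root and Hoeffding's lemma show that the conditional mean of $W_{s+1}$ is at most

$$e^{\lambda^2/2}\,e^{-\lambda\epsilon_k+\lambda^2/4}\,W_s=e^{-\epsilon_k^2/3}\,W_s .$$

Ville's inequality and a union over $c$ bound the probability of this case by $D\sqrt{|\mathcal S|}\,e^{-T/3}$.

The three cases total at most $D\big(m+\frac{m+k-3}2\big)e^{-T/3}$. Summing over $k=m+1,\ldots,K$ gives (7). The last assertion follows from $m\binom q2=q\big(2m+\frac{m(q-5)}2\big)$. ∎

## V. Counterexamples and Optimality

For a general algorithm that returns $m$ arms, let $e_N$ be the probability that its output differs from $\mathcal I^*$. For PSR this is the same quantity as before.

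*Theorem 4:* Let $D\ge2$.

1) For $K=4$ and $m=2$, no algorithm satisfies (1) for all instances and budgets, even if it is adaptive, randomized and knows $m$.

2) Let $K>m\ge2$, $\alpha>1/3$ and $C>0$. With the schedule (3), no deletion rule satisfies $e_N\le Ce^{-\alpha T}$ for all instances and budgets.

*Proof:* We use a change of measure in the manner of Lai and Robbins [10]. Take a small $h>0$ and put $w=\frac12-3h+h^2$. For $\sigma\in\{-1,0,1\}$, define an instance with the following arms:

- arm $x$ returns $(B,1-B)$, where $B\sim\mathrm{Bernoulli}(\frac12+2\sigma h)$;
- arm $y$ returns $(B',\frac14)$, where $B'\sim\mathrm{Bernoulli}(w-\sigma h)$;
- arm $z$ returns $(\frac14,B'')$, where $B''\sim\mathrm{Bernoulli}(w+\sigma h)$;
- $m-2$ arms return constants $(1-u,u)$, with distinct $u\in(0,\frac14)$;
- $q-1$ arms return $(0,0)$.

If $D>2$, the further objectives copy the second one. For $\sigma=1$, the means of $x,y,z$ are

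$$(\tfrac12+2h,\ \tfrac12-2h),\qquad(\tfrac12-4h+h^2,\ \tfrac14),\qquad(\tfrac14,\ \tfrac12-2h+h^2).$$

The front consists of $x$, $z$ and the $m-2$ nonzero constant arms. Arm $y$ has gap $\theta=6h-h^2$, and the zero arms have gap at least $1/4$. For $\sigma=-1$, the roles of $y$ and $z$ are exchanged. For small $h$, these two instances thus have different fronts of size $m$, and both have $H=(m+1)/\theta^2$.

Run the algorithm with input $m$, and let $\mathbb P_\sigma$ be the law of the run. The output differs from at least one of the two fronts. So for some $\sigma=\pm1$, the event $E$ that it differs from the front of instance $\sigma$ has $\mathbb P_0(E)\ge1/2$.

Let $\Lambda=\ln(d\mathbb P_0/d\mathbb P_\sigma)$. For small $h$, each pull adds to $\Lambda$ a term of absolute value at most $1$. Under $\mathbb P_0$, the conditional mean of this term is the Kullback–Leibler divergence for the pulled arm. For Bernoulli parameters that lie within $O(h)$ of $1/2$ and differ by $t$, this divergence is $(2+O(h))t^2$. It is therefore $(8+O(h))h^2$ for $x$, $(2+O(h))h^2$ for each of $y$ and $z$, and zero for the other arms.

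Suppose these conditional means always sum to at most $\kappa$. The centered terms form a martingale with variance at most $N$. By Chebyshev's inequality, $\mathbb P_0(\Lambda>\kappa+2\sqrt N)\le1/4$. On instance $\sigma$ we obtain

$$e_N=\mathbb E_0\big[\mathbf 1_E\,e^{-\Lambda}\big]\ge\tfrac14e^{-\kappa-2\sqrt N}. \tag{8}$$

For part 1, every algorithm admits $\kappa=(8+O(h))h^2N=(\frac29+O(h))\theta^2N$. Here $L=19/12$ and $H=3/\theta^2$, so $DT\ge\frac8{19}\theta^2(N-4)$. Since $\frac8{19}>\frac29$, Equation 8 contradicts (1) for a fixed small $h$ and large $N$.

For part 2, each arm is pulled at most $n_{m+1}\le T/\theta^2+1$ times. We can take

$$\kappa=(12+O(h))h^2\,n_{m+1}\le(\tfrac13+O(h))T+1 .$$

Fix $h$ so small that the coefficient of $T$ is below $\alpha$. As $T$ grows linearly in $N$, Equation 8 gives $e_N>Ce^{-\alpha T}$ for large $N$. ∎

**Remark.** For $q=1$, Equation 8 gives $e_N>0$, whereas the right side of (1) is zero. The printed prefactor therefore cannot be kept for all $q$, whatever the exponent.

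**Example.** The random deletion rule also has to be replaced. Take $D=2$, $K=4$ and $m=2$. The first arm returns $(B,B)$ for a fair coin $B$. The second returns the constant $(\frac12+\eta,\frac12-\eta)$, where $0<\eta<1/(2n_4)$. The other two return $(0,0)$. The first two arms are optimal, and $H=16$ for every such $\eta$.

After the first phase, the average of $B$ exceeds $1/2$ with probability at least $1/4$. It is then at least $\frac12+\frac1{2n_4}$, so the first arm empirically dominates the other three. A uniform choice among them deletes the second arm with probability $1/3$. Thus for every $N$ there is an instance with $H=16$ and $e_N\ge1/12$, although $T\to\infty$ as $N\to\infty$.

## VI. Conclusions

The PSR bound of [1] is false as printed. When the most dominated arm is deleted, the first error forces one four-term sum with negative mean to be nonnegative. Hoeffding's maximal inequality and a union bound then give the exponent $T/3$ for all numbers of arms and objectives.

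For $D\ge2$ and $m\ge2$, no deletion rule achieves a larger constant with this schedule. The printed prefactor is valid with this exponent for $q\ge5$, and it is impossible for $q=1$. For $D\ge2$ and $2\le q\le4$, we have established the printed prefactor only with the exponent $T/9$.

## References

[1] M. M. Drugan, "Approximative Pareto front identification," in *IEEE Symposium Series on Computational Intelligence (SSCI)*, 2015, doi:10.1109/SSCI.2015.128.

[2] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: A study," in *Proc. of the International Joint Conference on Neural Networks (IJCNN)*, 2013.

[3] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *Proc. of the Conference on Learning Theory (COLT)*, 2010.

[4] P. Auer, C.-K. Chiang, R. Ortner, and M. M. Drugan, "Pareto front identification from stochastic bandit feedback," in *Proc. of AISTATS*, 2016.

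[5] C. Kone, E. Kaufmann, and L. Richert, "Bandit Pareto set identification: the fixed budget setting," in *Proc. of AISTATS*, PMLR 238, 2024, pp. 2548–2556, arXiv:2311.03992.

[6] M. Khair and J. Komiyama, "Rethinking successive rejects algorithms," arXiv:2610.22051, 2026.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

[8] J. Ville, *Étude critique de la notion de collectif*. Paris: Gauthier-Villars, 1939.

[9] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

[10] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, no. 1, pp. 4–22, 1985.
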